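# Steep Gates are Slack Variables: Deep gated networks trained on the squared loss perform support vector regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep gated network (DGN) with soft gates, one part of the gradient trains the path strengths and another trains the gates. We ask what remains of the second part when the gate steepness $\beta$ grows together with the width $w$. For every fixed depth $d$, the answer depends only on the limit $\tau$ of $\pi^{-3/2}(d-1)\sqrt w\log w/\beta$. Gradient flow on the unregularised squared loss always fits the labels exactly. On a new input, however, the trained network agrees with support vector regression with a tube of radius $\tau$. Each training example has its own small set of gates, and this set acts as a slack variable in $[-\tau,\tau]$. Frozen gates ($\tau=0$) and pure memorisation ($\tau=\infty$) are the two endpoints. Between them lies an infinite-width limit that is non-linear in the labels, and in which gate adaptation can make overfitting benign in fixed dimension.

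## 1 Introduction

Consider a dataset $(x_s,y_s)_{s=1}^n$ and a DGN trained on it by gradient flow. Lakshminarayanan and Singh (2020a) observed that, when the gates have their own parameters, the error $e_t\in\mathbb R^n$ obeys
$$\dot e_t=-(K^w_t+K^a_t)\,e_t .$$
Here $K^w_t$ is the Gram matrix of strength adaptation and $K^a_t$ is that of gate adaptation. Hard gates have $K^a_t=0$, so they used sigmoid gates of steepness $\beta$, treating $\beta$ as a technical device to be sent to infinity. This raises the following question.

> *What does gate adaptation contribute to the trained function as the gates become hard?*

**Soft-GaLU networks:** We study their soft gated linear unit (soft-GaLU) network, of depth $d\ge2$ and width $w$. Let $\sigma=\sqrt{2/w}$ and $\chi(r)=1/(1+e^{-r})$.

| | Gating network, weights $U$ | Weight network, weights $V$ |
|---|---|---|
| First layer | $q(1)=U_1x$ | $h(1)=V_1x$ |
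| Layers $2\le l\le d-1$ | $q(l)=\sigma U_l\,z(l-1)$ | $h(l)=\sigma V_l\,(G\odot h)(l-1)$ |
| Gates | $G=\chi(\beta q)$, $\ z=G\odot q$ | uses the same $G$ |
| Output | | $\hat y(x)=\sigma V_d^\top(G\odot h)(d-1)$ |

This is their network with $\Theta^g=\sigma U$, $\Theta^w=\sigma V$ and input $x/\sigma$, so that pre-activations are of order one. As in Chizat et al. (2019), we centre the output: $f_t=\hat y_t-\hat y_0$. Both $U$ and $V$ follow the gradient flow of $\frac12\|e_t\|^2$, where $e_t(s)=f_t(x_s)-y_s$.

**Main result:** Suppose that, as $w\to\infty$,
$$\tau_w\stackrel{def}{=}\frac{d-1}{\pi^{3/2}}\cdot\frac{\sqrt w\,\log w}{\beta}\ \longrightarrow\ \tau\in[0,\infty].\tag{1}$$
Let $K$ be the limiting kernel of the network with frozen gates. The trained network interpolates the labels, while on a new input it converges to
$$f^\tau=\arg\min\big\{\|f\|_K:\ |f(x_s)-y_s|\le\tau\ \text{ for all }s\in[n]\big\}.\tag{2}$$
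This is support vector regression (SVR; Vapnik, 1995) with a hard tube and no offset.

| Steepness | What the gates absorb | Prediction on new inputs |
|---|---|---|
| $w^{\Omega(1)}\le\beta\ll\sqrt w\log w$ | the whole label | unchanged by training |
| $\beta\asymp\sqrt w\log w$ | up to $\tau$ per example | SVR |
| $\beta\gg\sqrt w\log w$ | nothing | kernel interpolation |

**Why does a tube appear?** Here is the heuristic behind the proof. An isolated gate with $r=\beta q$ moves at a speed proportional to $\sigma\beta^2e^{-|r|}$ times the error. A bounded accumulated error can therefore switch it only if $|r|$ starts below about $\log(\sigma\beta^2)\approx\frac12\log w$. Each example has of the order of $w\log w/\beta$ such gates, and each gate is worth about $w^{-1/2}$ in the output. These gates switch almost at once, and they switch back if the accumulated error changes sign. Different inputs use nearly disjoint sets of them, so what they store is invisible elsewhere.

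**Organisation:** Section 2 describes the training dynamics and Section 3 derives the predictor. Section 4 discusses earlier work. All proofs are in the appendix.

## 2 Training with Steep Gates

We write $x_0$ for a test input and set $L=\log w$.

**Assumption 1.** The entries of $U$ and $V$ are initially independent standard Gaussians.

**Assumption 2.** The inputs $x_0,\dots,x_n$ are fixed unit vectors, no two of them parallel. The depth is fixed, $y$ lies in a fixed bounded set, and $\beta\ge w^\gamma$ for some fixed $\gamma>0$.

Both assumptions are in force throughout. All estimates hold on an event whose probability tends to $1$ as $w\to\infty$. They are uniform in $y$ and in $t\in[0,\infty]$. By the uniformity in $y$, the results also cover the uncentred network, with $y_s-\hat y_0(x_s)$ in place of $y_s$.

**The frozen-gate kernel:** Let $\theta_1$ be the angle between $x$ and $x'$, and let $\pi\cos\theta_{l+1}=\sin\theta_l+(\pi-\theta_l)\cos\theta_l$. Define
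$$K(x,x')=d\,\langle x,x'\rangle\prod_{l=1}^{d-1}\Big(1-\frac{\theta_l}{\pi}\Big),\qquad \mathbf K=\big(K(x_s,x_{s'})\big)_{s,s'\in[n]}.$$

**Sensitive neurons:** Put
$$\beta_*=\min(\beta,\sqrt w),\qquad \rho=\frac{L^2}{\min(\beta,w)},\qquad m=\Big\lceil\frac{wL^4}{\beta_*}\Big\rceil .$$
Write $q_s(j)$ for the gating pre-activation of neuron $j\in[d-1]\times[w]$ on input $x_s$. The neuron is *sensitive* when $\min_{0\le s\le n}|q_s(j)|\le\rho$.

**Lemma 2.1 (Few gates move).**

(i) We have $K^w_t=\mathbf K+o(1)$, the error decays exponentially, and $\int_0^\infty(\|e\|+\|\dot U\|+\|\dot V\|)\,dt=O(1)$. Fewer than $m$ neurons are ever sensitive.

(ii) If $\beta\le\sqrt w/L$, then $\int_0^\infty\|e\|\,dt=O(1/\beta)$ and $\int_0^\infty\|\dot U\|\,dt=O(\beta^{-1/2})$.

**Separating the two gradients:** A bar denotes an initial value, and $\Delta$ denotes the change since initialisation. Define $a_s(j)$ by $\partial\hat y(x_s)/\partial G_s(j)=\sigma a_s(j)$, where the derivative is taken in the weight network. The *accumulated error* and the *share of the gates* are
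$$u(t)=-\int_0^te_{t'}\,dt',\qquad \psi_s(t)=\sigma\langle\bar a_s,\Delta G_s(t)\rangle .$$

**Lemma 2.2 (Strength vs gate decomposition).** For $0\le s\le n$,
$$f_t(x_s)=\sum_{s'=1}^nK(x_s,x_{s'})\,u_{s'}(t)+\psi_s(t)+o(1).$$

**Theorem 2.3 (Gates are slack variables).** At the test input, $\psi_0(t)=o(1)$. If $\beta\ge\sqrt w/L$, then for every $s\in[n]$:

(i) $|\psi_s(t)|\le\tau_w+o(1+\tau_w)$ at all times;

(ii) $\psi_s(t)=\tau_w\operatorname{sign}u_s(t)+o(1+\tau_w)$ whenever $|u_s(t)|\ge1/L$.

Thus the gates follow the sign of the accumulated error, even after the current error has vanished. Part (ii) is the complementary slackness condition of (2), with $u$ as the dual variable.

**Why is depth an obstacle?** For $d\ge3$, the sensitive gates share upstream weights and feed one another. About $\sqrt w$ of them interact, with couplings of size about $w^{-1/2}$. Adding these couplings in absolute value gives a perturbation as large as the motion we want to track. The proof shows that the perturbation cancels once integrated in time, and that this is enough.

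## 3 Generalisation

For $\tau<\infty$, let $u^*(t)$ be the subgradient flow of the SVR dual objective $\frac12u^\top\mathbf Ku-y^\top u+\tau\|u\|_1$:
$$\dot u^*\in y-\mathbf Ku^*-\tau\,\partial\|u^*\|_1,\qquad u^*(0)=0.\tag{3}$$
A finite convex function has a unique absolutely continuous subgradient flow from each starting point (Brézis, 1973). For $\tau=\infty$, set $u^*\equiv0$.

**Theorem 3.1 (DGNs perform SVR).** Suppose that (1) holds. With probability tending to $1$, the weights converge as $t\to\infty$ and $f_\infty(x_s)=y_s$ for all $s\in[n]$. Moreover, in probability,
$$\sup_{t\ge0}\Big|f_t(x_0)-\sum_{s=1}^nK(x_0,x_s)\,u^*_s(t)\Big|\to0,\qquad f_\infty(x_0)\to f^\tau(x_0).$$

**The limit is non-linear in the labels:** For $n=1$,
$$f^\tau(x)=\operatorname{sign}(y_1)\,(|y_1|-\tau)_+\,K(x,x_1)/d .$$
So for $0<\tau<\infty$, no squared-loss regression with a label-independent kernel reproduces the limit, even with a ridge or early stopping. In general, an example strictly inside the tube is fitted exactly and yet has no influence on new inputs.

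**The overlap of sub-networks does not detect this effect:** Lakshminarayanan and Singh (2020a) measure gate adaptation through the path overlap $\lambda_t(s,s')=\prod_l\langle G_s(l),G_{s'}(l)\rangle$. By Lemma 2.1, its relative change is $O(m/w)=o(1)$ in all three regimes. The predictions in these regimes nevertheless differ at order one.

**Can gate adaptation help?** When the tube matches the noise, the gates store the noise and the strengths learn the signal.

**Corollary 3.2 (Benign overfitting).** Let $x_0,x_1,\dots$ be i.i.d. from an atomless law on the unit sphere. Let $y_s=f^*(x_s)+\epsilon_s$ with $\|f^*\|_K<\infty$. Suppose that the $\epsilon_s$ are i.i.d., independent of the inputs, with essential supremum $\tau\in(0,\infty)$ and essential infimum $-\tau$. Choose $\beta$ so that $\tau_w\to\tau$. Then for every $\varepsilon>0$,
$$\lim_{n\to\infty}\liminf_{w\to\infty}\Pr\Big[f_\infty(x_s)=y_s\ \ \forall s\in[n],\ \text{ and }\ |f_\infty(x_0)-f^*(x_0)|\le\varepsilon\Big]=1.$$

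## 4 Related Work

Fiat et al. (2019) introduced GaLU networks with fixed gates. Lakshminarayanan and Singh (2020a,b) introduced trainable soft gates and the splitting of the Gram matrix. They identified the infinite-width kernel for frozen gates and studied trained gates mainly by experiment. Their kernel gives the endpoint $\tau=0$ of Theorem 3.1.

The closest work on steep non-linearities is that of Eilers et al. (2024). They study the tangent kernel (Jacot et al., 2018) of ordinary networks whose activation approaches the sign function, sending the width to infinity before the steepness. The kernel diverges on the diagonal, and the mean prediction vanishes away from the data. This is the analogue of our endpoint $\tau=\infty$. We take the two limits jointly, which locates the point where this behaviour ends and identifies what replaces it.

Chen et al. (2021) obtain SVR from a wide network by training with the SVR loss and an explicit regulariser. Theorem 3.1 uses neither. Haas et al. (2023) prove that interpolation with ReLU tangent kernels of fixed depth is inconsistent in fixed dimension. They restore consistency by adding a spike to the kernel, which acts as a ridge and keeps the estimator linear in the labels. Their noise assumptions are weaker than those of Corollary 3.2. Our mechanism is different, since the gates saturate and produce a tube.

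Several tools are borrowed. Writing parameters as functions of the accumulated error is standard for diagonal networks (Woodworth et al., 2020). The path-length bound follows Oymak and Soltanolkotabi (2019). Lemma A.2 combines Gaussian conditioning, as in Arora et al. (2019), with sparse-vector bounds of the kind used by Allen-Zhu et al. (2019). Lemma A.5 resembles the perceptron cycling theorem (Block and Levin, 1970). The change of variable in the proof of Theorem 2.3 is a first-order form of the transformation of Doss (1977) and Sussmann (1978).

## 5 Conclusion

For soft-GaLU networks of any fixed depth, we showed that:

(i) gate adaptation has a transition at $\beta\asymp\sqrt w\log w$;

(ii) at the transition, the sensitive gates of each example form a slack variable of explicit size $\tau$;

(iii) squared-loss training then follows the dual flow of SVR.

The results concern gradient flow with Gaussian initialisation, with $w\to\infty$ for fixed $n$ and $d$. Some error terms in the proof decay only logarithmically in $w$. We do not treat soft-ReLU networks, where $U$ and $V$ are tied.

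---

# Appendix

## A Notation and Auxiliary Results

Constants $c,C>0$ do not depend on $w$, $\beta$ or $t$, and $\tilde O$ hides powers of $L$. Norms are Euclidean (Frobenius for weights) unless marked $op$. Set
$$\eta=L\sqrt{m/w}=\tilde O(\beta_*^{-1/2}),\qquad\phi(q)=q\chi(\beta q),\qquad u_0\equiv0 .$$
The function $\phi$ is Lipschitz uniformly in $\beta$. A quantity is *negligible* if it is smaller than every power of $1/w$. For $|q|\ge\rho$, the following are negligible:
$$\beta\chi'(\beta q),\qquad\chi(\beta q)-1_{\{q>0\}},\qquad\phi'(q)-1_{\{q>0\}}.\tag{4}$$

**Vectorised notation:** We stack the hidden layers into vectors indexed by neurons, and identify vectors of gates with diagonal matrices. We write $q(j)=(q_s(j))_{0\le s\le n}$, and $1_T$ for restriction to a set $T$ of neurons.

Let $\mathbf U$ and $\mathbf V$ be the block matrices whose $(l,l-1)$ blocks are $\sigma U_l$ and $\sigma V_l$, for $2\le l\le d-1$. They are nilpotent, so all inverses below are finite sums. Let $\iota$ and $\iota'$ embed the first and last hidden layers. Then
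$$h_s=\iota V_1x_s+\mathbf VG_sh_s,\qquad b_s\stackrel{def}{=}\iota'V_d+\mathbf V^\top G_sb_s,\qquad a_s=h_s\odot b_s .$$
The blocks of $\nabla_V\hat y(x_s)$ are
$$\sigma(G_sb_s)(1)\,x_s^\top,\qquad\sigma^2(G_sb_s)(l)\,(G_sh_s)(l-1)^\top,\qquad\sigma(G_sh_s)(d-1).\tag{5}$$

For the gating network, let $Z_s$ be the linear map $\dot U\mapsto(\dot U_1x_s,\ \sigma\dot U_2z_s(1),\ \dots)$, and let $D_s=1_{\{\bar q_s>0\}}$. The following matrices do not depend on time:
$$A_s=(I-\bar{\mathbf U}D_s)^{-1},\quad J_s=A_s\bar Z_s,\quad W_s=A_s\bar{\mathbf U},\quad W^V_s=(I-\bar{\mathbf V}\bar G_s)^{-1}\bar{\mathbf V}.$$
Finally, define $(n+1)\times(n+1)$ matrices by
$$\Sigma^0_{ss'}=\langle x_s,x_{s'}\rangle,\qquad\Sigma^l_{ss'}=\sigma^2\langle\bar z_s(l),\bar z_{s'}(l)\rangle,\qquad\Omega^l_{ss'}=\sigma^2\langle D_s(l),D_{s'}(l)\rangle,$$
$$H^1=\Sigma^0,\qquad H^{l+1}=\Sigma^l+\Omega^l\odot H^l .$$
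The operator $H$ applies $H^l$ at each neuron of layer $l$.

### A.1 Initialisation

**Lemma A.1.** The following hold with probability tending to $1$.

(a) All $\|\sigma\bar U_l\|_{op}$ and $\|\sigma\bar V_l\|_{op}$ are at most $C$. All entries of $\bar q_s,\bar h_s,\bar b_s$ are at most $L$ in absolute value.

(b) The matrices $\Sigma^l$ and $H^l$ are bounded, $H^l_{ss}\to l$, and $H^{l+1}\succeq\Sigma^l\succeq cI$ for $l\ge1$. The Gram matrix of the initial gradients (5) tends to $(K(x_s,x_{s'}))_{0\le s,s'\le n}$, which is positive definite.

(c) Fix a sequence $\epsilon\to0$. If $w\epsilon\to\infty$, each layer has $(\sqrt{2/\pi}+o(1))w\epsilon$ neurons with $|\bar q_s(j)|\le\epsilon$. If $w\epsilon^2\to\infty$, then $O(w\epsilon^2)$ neurons satisfy this for two different $s$.

(d) Given $\bar U$ and all $\bar V_k$ with $k\notin\{l,l+1\}$, the $\bar a_s(j)$ in layer $l$ are i.i.d. Each is a product of two independent centred Gaussians with variances $1+o(1)$.

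*Proof.* Given the earlier layers, the vectors $\bar q(j)$ in layer $l$ are i.i.d. $\mathrm N(0,\Sigma^{l-1})$. For standard Gaussians $g,g'$ with correlation $\cos\theta$, Cho and Saul (2009) give
$$2\Pr[g,g'>0]=1-\theta/\pi,\qquad 2\pi\,\mathbb E[g_+g'_+]=\sin\theta+(\pi-\theta)\cos\theta .$$
Since $\beta\to\infty$, Chebyshev's inequality and induction give $\Sigma^l_{ss'}\to\cos\theta_{l+1}$. Likewise, both $\Omega^l_{ss'}$ and $\sigma^2\langle\bar G_s(l),\bar G_{s'}(l)\rangle$ tend to $1-\theta_l/\pi$.

The kernels $K$ and $\cos\theta_{l+1}$, for $l\ge1$, are power series in $\langle x,x'\rangle$ with non-negative coefficients, infinitely many of them positive. The Hadamard powers of $\Sigma^0$ tend to $I$. Hence these kernels give positive definite matrices.

Let $P^l$ and $Q^l$ be the Gram matrices of the vectors $\sigma(\bar G_s\bar h_s)(l)$ and $\sigma(\bar G_s\bar b_s)(l)$, with $P^0=\Sigma^0$ and $Q^d_{ss'}=1$. Under the conditioning in (d), the vectors $\bar h(j)$ and $\bar b(j)$ in layer $l$ are independent Gaussians with covariances $P^{l-1}$ and $Q^{l+1}$. So, entrywise,
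$$P^l=(1-\theta_l/\pi)P^{l-1}+o(1),\qquad Q^l=(1-\theta_l/\pi)Q^{l+1}+o(1).$$
The Gram matrix of (5) is $\sum_{l=1}^dP^{l-1}\odot Q^l$. This proves (b) and (d).

Part (a) follows from standard Gaussian tail bounds. The counts in (c) are conditionally binomial, and each pair $(\bar q_s(j),\bar q_{s'}(j))$ with $s\ne s'$ has a bounded conditional density. Chebyshev's inequality gives (c). ∎

**Lemma A.2 (Small sets of neurons decouple).** With probability tending to $1$, for all $s,s'$ and all $T$ with $|T|\le m$,
$$\|1_T(J_sJ_{s'}^\top-H_{ss'})1_T\|_{op}+\|1_TW_s1_T\|_{op}+\|1_TW_s^V1_T\|_{op}\le C\eta .$$

*Proof.* It suffices to bound the bilinear forms on unit vectors $v,v'$, each supported on at most $m$ neurons of one layer. Call these layers $l$ and $l'$. Taking $\frac14$-nets leaves $e^{O(mL)}$ pairs. So a failure probability of $Ce^{-cw\eta^2}=Ce^{-cmL^2}$ per pair is enough.

Condition on all the $\bar q_s$. For $k\ge2$, let $\Pi_k$ project onto the span of the $\bar z_s(k-1)$. Then $\bar U_k=\bar U_k\Pi_k+\tilde U_k(I-\Pi_k)$, where the $\tilde U_k$ are independent standard Gaussian matrices, independent of the $\bar q_s$. Since $\Sigma^{k-1}\succeq cI$, every vector $p$ satisfies
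$$\|\sigma(\bar U_k-\tilde U_k)^\top p\|\le C\max_{i}\Big(|\langle\sigma\bar q_i(k),p\rangle|+|\langle\sigma\bar z_i(k-1),\sigma\tilde U_k^\top p\rangle|\Big).\tag{6}$$

The vector $\omega=A_s^\top v$ vanishes above layer $l$. It satisfies $\omega(l)=v$ and $\omega(k-1)=D_s\sigma\bar U_k^\top\omega(k)$ for $k\le l$. Define $\tilde\omega$ by the same recursion with $\tilde U$, and define $\omega',\tilde\omega'$ from $v',s'$.

Given the higher $\tilde U$'s, the vector $g(k-1)=\sigma\tilde U_k^\top\tilde\omega(k)$ is $\mathrm N(0,\sigma^2\|\tilde\omega(k)\|^2I)$. Work downwards through the layers, using Gaussian tails and Bernstein's inequality. Outside an event of the permitted probability, the following hold, along with their primed versions.

- All $\|\tilde\omega(k)\|$ are $O(1)$.
- The inner products of $g(k-1)$ with $\sigma\bar z_i$, $\sigma D_s\bar q_i$, $v'$ and $D_sv'$ are $O(\eta)$.
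- For $k\le\min(l,l')$, we have $\langle\tilde\omega(k-1),\tilde\omega'(k-1)\rangle=\Omega^{k-1}_{ss'}\langle\tilde\omega(k),\tilde\omega'(k)\rangle+O(\eta)$.

At the top layer, $|\langle\sigma\bar q_i(l),v\rangle|\le\sigma L\sqrt m=O(\eta)$. Applying (6) with $p=\tilde\omega(k)$ gives, by induction, $\sigma\bar U_k^\top\omega(k)=g(k-1)+O(\eta)$ and $\omega=\tilde\omega+O(\eta)$ in norm. Hence $\langle v,W_sv'\rangle=\langle\bar{\mathbf U}^\top\omega,v'\rangle=O(\eta)$.

Next,
$$\langle J_s^\top v,J_{s'}^\top v'\rangle=\sum_k\Sigma^{k-1}_{ss'}\langle\omega(k),\omega'(k)\rangle .$$
If $l=l'$, this is $H^l_{ss'}\langle v,v'\rangle+O(\eta)$. If $l\ne l'$, the inner product at layer $\min(l,l')$ is $O(\eta)$, and so is the whole sum.

The proof for $W^V_s$ is the one for $W_s$, without (6), because $\bar V$ is independent of $\bar G$. ∎

### A.2 Perturbation bounds

The next three lemmas are deterministic, given the events above.

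**Lemma A.3 (Weight network).** Let $\|\Delta V\|=O(1)$. Let the gates $G_s$ lie in $[0,1]$, with $\Delta G_s$ negligible outside a set $T$ of size $m$. Then $\|\Delta\nabla_V\hat y(x_s)\|=O(\eta)$. If also $\|\Delta G_s\|=\tilde O(\sqrt{\beta_*})$, then $\|1_T\Delta a_s\|=\tilde O(1)$.

*Proof.* Drop the index $s$. We have $\|h\|,\|b\|\le C\sqrt w$, and
$$\Delta h=(I-\bar{\mathbf V}\bar G)^{-1}(\iota\Delta V_1x+\Delta\mathbf V\,Gh)+W^V\Delta G\,(\bar h+\Delta h).$$
The first term has norm $O(1)$. Restricting to $T$ and using Lemma A.2 gives
$$\|1_T\Delta h\|\le C+C\eta\big(L\|\Delta G\|+\|1_T\Delta h\|\big).$$
So $\|1_T\Delta h\|\le C(1+\eta L\|\Delta G\|)$. Substituting back gives $\|\Delta h\|\le C(1+L\|\Delta G\|)\le CL\sqrt m$. The same bounds hold for $b$, using $(W^V)^\top$. The two claims follow from (5) and from $a=h\odot b$. ∎

The loss exerts the following force on $q_s(j)$ through its gate in the weight network:
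$$F_s(j)=\sigma\beta\,a_s(j)\,\chi'(\beta q_s(j))\,\dot u_s .$$
When $\|\Delta V\|=O(1)$, we have $|a_s(j)|\le Cw$. By (4), $F_s(j)$ is then a negligible multiple of $\|e\|$ whenever $|q_s(j)|\ge\rho$.

**Lemma A.4 (Equation of one neuron).** Suppose that on $[0,t^*)$ we have $\int(\|e\|+\|\dot U\|+\|\dot V\|)=O(1)$. Suppose also that $|q_s(j)|\ge\rho$ there, for all $s$ and all $j$ outside a set $T$ of size $m$. Then there are paths $\xi,\zeta$, supported on $T$ and starting at $0$, such that for $j\in T$ in layer $l$,
$$\dot q(j)=H^l\Big[F(j)+\big(\phi'(q(j))-D(j)\big)\odot\dot\xi(j)\Big]+\dot\zeta(j).\tag{7}$$
Moreover, $\|\dot q\|\le C\|\dot U\|$, and
$$\|\dot\xi\|+\|\dot\zeta\|\le C\eta\|\dot U\|+Cw^{-10}\|e\|,\tag{8}$$
$$\|\xi\|+\|\zeta\|\le C\eta\|1_T\Delta q\|+C\sigma.\tag{9}$$

*Proof.* Let $\Phi_s=\operatorname{diag}\phi'(q_s)$. Write $\mathcal E$ for any term of norm $O(\sigma\|\dot U\|+w^{-10}\|e\|)$. The chain rule gives
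$$\dot q_s=Z_s\dot U+\mathbf U\Phi_s\dot q_s,\qquad\dot U=\sum_sZ_s^\top B_s,\qquad B_s=F_s+\Phi_s\mathbf U^\top B_s .$$

*Freezing the matrices.* Since $\phi$ is Lipschitz, $\|\Delta q\|+\|\Delta z\|\le C\|\Delta U\|\le C$. Hence $\|\Delta Z_s\|_{op}+\|\Delta\mathbf U\|_{op}\le C\sigma$ and $\|\dot q\|\le C\|\dot U\|$. For $l\ge2$, the vectors $\sigma z_s(l-1)$ keep a Gram matrix $\succeq cI$, so $\|B_s(l)\|\le C\|\dot U\|$. The maps $\Delta Z_s^\top$ and $\Delta\mathbf U^\top$ involve only these layers of $B_s$. We may therefore replace $Z_s$ and $\mathbf U$ by their initial values, at a cost of $\mathcal E$.

Define
$$\dot\xi_s=1_T\bar{\mathbf U}^\top B_s,\qquad\tilde F_s=1_TF_s+(\Phi_s-D_s)\dot\xi_s,\qquad S_s=1_T(\Delta z_s-D_s\Delta q_s).$$
Outside $T$, (4) applies and no pre-activation changes sign. Thus $B_s=A_s^\top\tilde F_s+\mathcal E$, and
$$\dot U=\sum_sJ_s^\top\tilde F_s+\mathcal E,\qquad\dot\xi_s=1_TW_s^\top\tilde F_s+\mathcal E,\qquad\dot q_s=J_s\dot U+W_s\dot S_s+\mathcal E.\tag{10}$$

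*Removing the kernel of $H^1$.* Let $\dot R(j)$ be the orthogonal projection of $\tilde F(j)$ onto the range of $H^l$, with $R=0$ at time $0$. The projection is the identity unless $l=1$. Replacing $\tilde F$ by $\dot R$ leaves (10) unchanged. Indeed, $W_s^\top$ vanishes on the first layer, and $\sum_sk_sx_s=0$ for $k\in\ker H^1$. We also have $\|R\|\le C\|HR\|$ and $\|\dot R\|\le C\|H\dot R\|$.

*The estimates.* Set $\zeta=1_T\Delta q-HR$, which gives (7). By (10),
$$\dot\xi_s=1_TW_s^\top\dot R_s+\mathcal E,\qquad\dot\zeta_s=\sum_{s'}1_T(J_sJ_{s'}^\top-H_{ss'})\dot R_{s'}+1_TW_s\dot S_s+\mathcal E .$$
Lemma A.2 bounds the right-hand sides by $C\eta(\|1_T\dot q\|+\|\dot\zeta\|)+\|\mathcal E\|$. Absorbing $\|\dot\zeta\|$ gives (8). The matrices do not depend on time, so we may also integrate before taking norms. This gives the bound $C\eta(\|1_T\Delta q\|+\|\zeta\|)+C\sigma$, and hence (9). ∎

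**Lemma A.5 (Confinement).** Let $\dot p=H^lg$ in $\mathbb R^{n+1}$, where $g_s(t)=0$ whenever $|p_s(t)|>\epsilon$. Then $\sup_t\|p(t)-p(0)\|\le C\epsilon$.

*Proof.* We use induction on the size of a set $I$ outside which $g$ vanishes identically. The case $I=\emptyset$ is trivial. Let $C'$ be a constant that works for smaller sets.

For $v$ supported on $I$, we have $\|H^lv\|^2\le Cv^\top H^lv\le C\|(H^lv)_I\|^2$. This holds because the non-zero eigenvalues of the principal submatrices of $H^l$ are bounded below. So the displacement is $O(\epsilon)$ up to the first time $t_1$ at which some $s\in I$ has $|p_s|\ge(C'+2)\epsilon$.

After $t_1$, we have $g_s=0$ for as long as $|p_s|>\epsilon$. By induction, $p$ stays within $C'\epsilon$ of $p(t_1)$ during that period. Hence $|p_s|\ge2\epsilon$, and the period never ends. ∎

In the setting of Lemma A.4, put $\mu_j=\int(\|\dot\xi(j)\|+\|\dot\zeta(j)\|)\,dt$. Then, for $j\in T$,
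$$\Big(\sum_j\mu_j^2\Big)^{1/2}\le C\eta\int\|\dot U\|\,dt+Cw^{-10},\qquad\sup_t\|\Delta q(j)\|\le C(\rho+\mu_j).\tag{11}$$
The first bound follows from (8) and Minkowski's inequality. For the second, take $g_s=F_s(j)1_{\{|q_s(j)|<\rho\}}$ and $p=\bar q(j)+\int H^lg$. By (7), $\|p-q(j)\|\le C\mu_j+w^{-10}$, so Lemma A.5 applies with $\epsilon=C(\rho+\mu_j)$.

## B Results in Section 2

### Proof of Lemma 2.1

**(i)** The flow exists for all time, since the loss is smooth and non-negative. Let $T$ consist of the first $m$ neurons to become sensitive, with ties broken arbitrarily, including ties at time $\infty$. Let $t_1$ be the time at which the last of them becomes sensitive.

Put $\delta=L^3/\beta_*\ge L\rho$. By Lemma A.1(c), only $O(w\delta)=o(m)$ neurons have $\min_s|\bar q_s(j)|\le\delta$. In particular, $t_1>0$.

Let $\lambda_*$ be the least eigenvalue of $\mathbf K$. Let $t_2$ be the first time at which $K^w_t$ has an eigenvalue at most $\lambda_*/2$, and put $t^*=\min(t_1,t_2)$. Write $\Theta=(U,V)$. Before $t^*$ we have $\|\dot\Theta\|^2\ge\frac12\lambda_*\|e\|^2$, so
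$$-\frac{d}{dt}\|e\|=\frac{\|\dot\Theta\|^2}{\|e\|}\ge\sqrt{\lambda_*/2}\;\|\dot\Theta\|\ge\frac{\lambda_*}{2}\|e\|.\tag{12}$$
This gives exponential decay and the integral bound up to $t^*$. Lemma A.3 then gives $K^w_t=\mathbf K+o(1)$ up to $t^*$. So if $t^*$ is finite, it equals $t_1$.

Suppose that it is finite. By (11), every $j\in T$ has either $\min_s|\bar q_s(j)|\le\delta$ or $\mu_j\ge c\delta$. Since $w\delta^2\ge L^6$,
$$m\le o(m)+C\eta^2/\delta^2\le o(m)+Cm/L^4 .$$
This is a contradiction, so $t^*=\infty$. From now on $T$ denotes this set, and (7)–(11) hold for all time.

**(ii)** Work up to the first time at which $\|\Delta U\|=\sqrt{L/\beta}$. Until then,
$$\|\Delta G\|^2\le\|\beta\Delta q\|^2\le C\beta L=o(w/\beta),$$
and Lemma A.3 gives $\|1_T\Delta a_s\|=\tilde O(1)$.

Fix $s\in[n]$. By Lemma A.1(c,d), at least $cw/\beta$ first-layer neurons satisfy
$$|\beta\bar q_s(j)|\le1,\qquad|\bar a_s(j)|\ge1,\qquad|\bar q_{s'}(j)|\ge2\rho\ \text{ for all }s'\ne s .$$
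They lie in $T$. At each time, all but $o(w/\beta)$ of them have $\|\beta\Delta q(j)\|\le1$ and $|a_s(j)|\ge\frac12$. At those neurons,
$$|(H^1F(j))_s|\ge c\sigma\beta|e(s)|-w^{-10}\|e\|.$$
Summing squares over $j$ and $s$ gives $\|H1_TF\|\ge c\sqrt\beta\|e\|$.

On the other hand, (7) and (8) give $\|H1_TF\|\le C\|\dot U\|+Cw^{-10}\|e\|$. So $\|\dot U\|\ge c\sqrt\beta\|e\|$, and (12) holds with $c\beta$ in place of $\lambda_*$. This yields both bounds. It also shows that $\|\Delta U\|$ never reaches $\sqrt{L/\beta}$. ∎

### Proof of Lemma 2.2

We have $\|\Delta G_s\|=\tilde O(\sqrt{\beta_*})$. For $\beta\le\sqrt w/L$, this follows from Lemma 2.1(ii). Otherwise it follows from $\|\Delta G_s\|\le\sqrt m+1$.

Regard $\hat y(x_s)$ as a function of $V$ and $G$, and write
$$f_t(x_s)=\big[\hat y(V,G)-\hat y(V,\bar G)\big]+\big[\hat y(V,\bar G)-\hat y(\bar V,\bar G)\big].$$
The first bracket equals $\sigma\int_0^1\langle a_s(V,\bar G+\theta\Delta G),\Delta G_s\rangle\,d\theta$. By Lemma A.3, this is $\psi_s+\tilde O(\sigma\sqrt{\beta_*})=\psi_s+o(1)$.

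The time derivative of the second bracket is
$$\sum_{s'}\big\langle\nabla_V\hat y(x_s;V,\bar G),\ \nabla_V\hat y(x_{s'};V,G)\big\rangle\,\dot u_{s'} .$$
By Lemmas A.1(b) and A.3, each inner product is $K(x_s,x_{s'})+o(1)$. Integrating and using $\int\|\dot u\|=O(1)$ completes the proof. ∎

### Proof of Theorem 2.3

Each neuron contributes at most $\sigma L^2$ to $\psi_s$. Its contribution is negligible if $|q_s(j)|$ always stays above $\rho$.

**Case 1: $\beta\le\sqrt w/L$.** We need only bound $\psi_0$. By (11) and Lemma 2.1(ii), $\sum_j\mu_j^2=\tilde O(\beta^{-2})$.

First consider the neurons of $T$ whose training coordinates all stay above $\rho$ in absolute value. Since $F_0=0$, (7) gives $|\Delta q_0(j)|\le C\mu_j+w^{-10}$. By Cauchy–Schwarz, together they contribute at most
$$\sigma L^2\beta\sqrt m\cdot\tilde O(1/\beta)=\tilde O(\beta^{-1/2}).$$

At any other neuron that matters, two coordinates visit $[-\rho,\rho]$. By (11), either $\mu_j>\rho$, or both coordinates start within $C\rho$ of zero. There are $\tilde O(1)$ neurons of the first kind and $\tilde O(w/\beta^2)$ of the second. They contribute at most
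$$\sigma L^2\cdot\tilde O(\sqrt w/\beta)\cdot\|\Delta G_0\|=\tilde O(\beta^{-1/2}).$$

**Reduction to one gate when $\beta\ge\sqrt w/L$.** Now $m=\tilde O(w^{1/2})$, $\eta=\tilde O(w^{-1/4})$ and $\rho=\tilde O(w^{-1/2})$. By (11),
$$\sum_j\mu_j^2=\tilde O(w^{-1/2}),\qquad\|1_T\Delta q\|=\tilde O(w^{-1/4}).$$
By (9), it follows that $\|\xi\|+\|\zeta\|=\tilde O(w^{-1/2})$. For $j\in T$, put
$$\kappa_j=\sup_t\big(\|\xi(j)\|+\|\zeta(j)\|\big),\qquad\alpha_j=\int_0^\infty\|\Delta a(j)\|\,\|e\|\,dt .$$
Sum the inequality $\sup_t\|\xi(j)\|^2\le2\int\|\xi(j)\|\|\dot\xi(j)\|$ over $j$, and do the same for $\zeta$. Cauchy–Schwarz and (8) then give $\sum_j\kappa_j^2=\tilde O(w^{-3/4})$. Lemma A.3 and Minkowski's inequality give $\sum_j\alpha_j^2=\tilde O(1)$.

Call $j\in T$ *regular* if
$$\mu_j\le w^{-0.48},\qquad\kappa_j\le w^{-0.6},\qquad\alpha_j\le w^{-0.1},$$
and at most one $s$ has $|\bar q_s(j)|\le w^{-0.47}$. By the bounds above and Lemma A.1(c), only $\tilde O(w^{0.46})$ neurons are irregular. They contribute $\tilde O(w^{-0.04})$ to any $\psi_s$.

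By (11), a regular neuron moves by $O(w^{-0.48})$. So every coordinate that starts beyond $w^{-0.47}$ stays beyond $\rho$. For the remaining coordinate $s$, if there is one, put
$$r=\beta q_s(j),\qquad\Lambda=\sigma\beta^2,\qquad g(r)=H^l_{ss}\big(\chi(r)+r\chi'(r)-D_s(j)\big).$$
Both $g$ and $g'$ are bounded. Drop the indices $s,j$ from $a,\xi,\zeta$, and absorb negligible terms into $\zeta$. Then (7) becomes
$$\dot r=\Lambda H^l_{ss}\,a\,\chi'(r)\,\dot u_s+g(r)\,\beta\dot\xi+\beta\dot\zeta.\tag{13}$$

**Case 2: $\beta\ge\sqrt wL^6$.** Here $\rho\le w^{-1/2}L^{-4}$. Until $|q_s(j)|$ reaches $\rho$, (4) and (13) give $|\Delta q_s(j)|\le\kappa_j+w^{-10}$. So a regular neuron matters only if $|\bar q_s(j)|\le2w^{-1/2}L^{-4}$. There are $O(\sqrt wL^{-4})$ such neurons. Hence $\psi_s=O(L^{-2})$ for $0\le s\le n$. Since $\tau_w=o(1)$ in this case, all claims follow.

**Case 3: $\sqrt w/L\le\beta\le\sqrt wL^6$.** Here $\log\Lambda=L/2+O(\log L)$.

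*Step 1: removing the perturbation.* Let $\tilde r=r-g(r)\beta\xi-\beta\zeta$. Then $|\tilde r-r|=\tilde O(w^{-0.1})$. By (13),
$$\dot{\tilde r}=\big(1-g'(r)\beta\xi\big)\Lambda H^l_{ss}\,a\,\chi'(r)\,\dot u_s+E,\qquad E=-g'(r)\,\beta\xi\,\big(g(r)\beta\dot\xi+\beta\dot\zeta\big).$$
By regularity, $\int|E|\,dt\le C\beta^2w^{-0.6}w^{-0.48}=\tilde O(w^{-0.08})$.

*Step 2: solving the equation.* Let $\Gamma(r)=2r+2\sinh r$. Then $\Gamma'=1/\chi'\le4+|\Gamma|$, and $|(\log\chi')'|\le1$. So $Y=\Gamma(\tilde r)/\Lambda$ satisfies
$$\dot Y=\big(1+\tilde O(w^{-0.1})\big)H^l_{ss}\,a\,\dot u_s+O\big((1+|Y|)\,|E|\big).$$
We have $\int|a\dot u_s|\le CL^2$ and $\int|\Delta a\,\dot u_s|\le\alpha_j$. Gronwall's inequality gives $\sup_t|Y_t|\le C(|Y_0|+L^2)$, and then
$$Y_t=Y_0+H^l_{ss}\,\bar a\,u_s(t)+\tilde O(w^{-0.08})\,(1+|Y_0|).\tag{14}$$

*Step 3: the test input.* For $s=0$ we have $\dot u_0=0$, so Step 1 gives $|\Delta r|=\tilde O(w^{-0.08})$. Summing over $T$ and adding the irregular neurons gives $\psi_0=o(1)$.

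*Step 4: which gates switch.* Fix $s\in[n]$, and define the following subsets of $T$:
$$\mathcal M=\{j:|\beta\bar q_s(j)|\le L/2-\sqrt L\},\qquad\mathcal B=\{j:L/2-\sqrt L<|\beta\bar q_s(j)|\le L/2+\sqrt L\}.$$
Whenever $|Y_t|\ge cL^{-2}$, the gate is within $\tilde O(w^{-1/2})$ of $1_{\{Y_t>0\}}$.

Consider a regular $j\notin\mathcal M\cup\mathcal B$ whose remaining coordinate is $s$. It has $|Y_0|\ge e^{\sqrt L}L^{-C}\gg L^2$. By (14), $Y_t$ keeps its sign and stays large. All such neurons together contribute $o(1)$ to $\psi_s$.

A regular $j\in\mathcal M$ has $|Y_0|\le e^{-\sqrt L}L^C=o(L^{-2})$. If $|\bar a|\ge1/L$ and $|u_s(t)|\ge1/L$, then (14) gives
$$G_s(j)=1_{\{\bar a\,u_s(t)>0\}}+\tilde O(w^{-1/2}).\tag{15}$$

*Step 5: counting.* By Lemma A.1(c),
$$|\mathcal M|=(1+o(1))\frac{(d-1)\,wL}{\sqrt{2\pi}\,\beta},\qquad|\mathcal B|=o(|\mathcal M|).$$
In particular, $\sigma|\mathcal M|=(\pi+o(1))\tau_w$.

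The sets $\mathcal M,\mathcal B$ and the gates $\bar G$ depend only on $\bar U$. A product of two independent standard Gaussians is symmetric, and its positive part has mean $1/\pi$. Lemma A.1(d) and Chebyshev's inequality, applied layer by layer, give
$$\sigma\sum_{j\in\mathcal M}\bar a_s(j)\Big(1_{\{\pm\bar a_s(j)>0\}}-\bar G_s(j)\Big)=\pm(1+o(1))\,\tau_w.\tag{16}$$
Markov's inequality gives $\sigma\sum_{j\in\mathcal B}|\bar a_s(j)|=o(\tau_w)$.

Since $0\le G\le1$, the contribution of $\mathcal M$ to $\psi_s$ always lies between the two sums in (16). This proves (i). The neurons of $\mathcal M$ with $|\bar a|<1/L$ contribute $O(\tau_w/L)$. So (15) and (16) prove (ii). ∎

## C Results in Section 3

### Proof of Theorem 3.1

Convergence of the weights and interpolation follow from Lemma 2.1(i). By Lemma 2.2 and Theorem 2.3,
$$f_t(x_0)=\sum_{s=1}^nK(x_0,x_s)\,u_s(t)+o(1),\qquad\dot u=y-\mathbf Ku-\psi+o(1).\tag{17}$$
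We first show that $\sup_t\|u-u^*\|=o(1)$.

**The case $\tau=\infty$.** If $\beta\le\sqrt w/L$, this is Lemma 2.1(ii). Otherwise, note that $\psi$ is bounded by (17), because $u$ and $\dot u$ are. Since $\tau_w\to\infty$, Theorem 2.3(ii) forces $|u_s(t)|<1/L$ for all $s$ and $t$.

**The case $\tau<\infty$.** Now $\beta\ge\sqrt w/L$ for large $w$. Write (3) as $\dot u^*=y-\mathbf Ku^*-\psi^*$, where
$$|\psi^*_s|\le\tau,\qquad u^*_s\psi^*_s=\tau|u^*_s|.$$
Both $u$ and $u^*$ are bounded. Theorem 2.3 gives
$$|\psi_s|\le\tau+o(1),\qquad u_s\psi_s\ge\tau|u_s|-o(1).$$
Therefore
$$(u_s-u^*_s)(\psi_s-\psi^*_s)=(u_s\psi_s-u_s\psi^*_s)+(u^*_s\psi^*_s-u^*_s\psi_s)\ge-o(1).$$
Together with (17), this gives, for almost every $t$,
$$\frac12\frac d{dt}\|u-u^*\|^2\le-\lambda_*\|u-u^*\|^2+o(1).$$
The error term is uniform in time and $u(0)=u^*(0)$, so $\sup_t\|u-u^*\|=o(1)$.

**The final predictor.** For $\tau=\infty$, the solution of (2) is the zero function. For $\tau<\infty$, the dual objective is strongly convex, so $u^*(t)$ tends to its minimiser $u^\tau$. Put $f=\sum_su^\tau_sK(\cdot,x_s)$. The optimality condition is $y_s-f(x_s)\in\tau\,\partial|u^\tau_s|$, so $f$ is feasible in (2). For any feasible $g$,
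$$\langle g-f,f\rangle_K=\sum_s\Big(u^\tau_s\big(g(x_s)-y_s\big)+\tau|u^\tau_s|\Big)\ge0 .$$
Hence $f=f^\tau$. ∎

### Proof of Corollary 3.2

Let $f^\tau_n$ solve (2) for the first $n$ examples. Since $f^*$ is almost surely feasible, $\|f^\tau_n\|_K\le\|f^*\|_K$. The kernel $K$ is continuous, so these functions are uniformly bounded and equicontinuous.

Any subsequential uniform limit $g$ satisfies $|g(x_s)-f^*(x_s)-\epsilon_s|\le\tau$ for every $s$. Almost surely, the pairs $(x_s,\epsilon_s)$ are dense in the support of their law. This support contains $(x,\tau)$ and $(x,-\tau)$ for every $x$ in the support of the inputs. For such $x$,
$$g(x)-f^*(x)\in[0,2\tau]\cap[-2\tau,0]=\{0\}.$$
Thus $f^\tau_n\to f^*$ uniformly on the support of the inputs, almost surely.

The input law is atomless, so almost surely no two inputs are parallel. For each $n$, apply Theorem 3.1 conditionally on the data and $x_0$, and use bounded convergence. Then let $n\to\infty$. ∎
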